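# Global Convergence and a Gap-Free Tracking Rate for Adaptive Eigensubspace Estimation

Claude

*Autonomous unpublished manuscript*

***Abstract*—Mathew, Reddy and Dasgupta proposed a cascade of Newton-type units for estimating the minor eigenvectors of a time series. They proved local convergence of the first unit when the data covariance matrix $R(n)$ has a limit. We prove a global theorem for all the units. We assume that the data are rich, that the two design parameters satisfy the usual inequalities, that $R(n)$ varies slowly, and that each sample has a bounded conditional density given the others. Then, from any fixed nonzero initial vectors and with probability one, the $k$th unit becomes an approximate eigenvector of $R(n)$ for its $k$th smallest eigenvalue. The residual is bounded in terms of the variation of $R(n)$. Neither an eigenvalue gap nor a limit of $R(n)$ is needed.**

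**For sinusoids in white Gaussian noise, the residual is $O((\log n/n)^{2/3})$. When the noise eigenvalue is repeated, the exponent $2/3$ is sharp for this algorithm. In that case the units follow the individual sample noise eigenvectors in probability, and the first unit almost surely has no limit. All the results are asymptotic, for a fixed dimension.**

## I. INTRODUCTION

Eigenstructure methods for frequency estimation need the eigenvectors that belong to the smallest eigenvalues of a covariance matrix. In real time, these must be updated with each new sample. Mathew, Reddy and Dasgupta [1] do this with a cascade of units. Each unit takes one Newton-type step per sample on the data covariance matrix $R(n)$, after inflating the directions held by the preceding units.

Theorem 1 of [1] assumes rich data and $R(n)\to R$. It states that the first unit approaches the minimum eigenspace of $R$ if it starts close enough. Other starting points are treated by an informal instability argument, and the higher units by passing to the limit in the inflated matrices.

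Later work falls into three groups. The first concerns Newton-type algorithms. Mathew and Reddy [2] extended the method to matrix pencils and report global convergence with probability one. Nguyen and Yamada [3] analyzed normalized variants through the deterministic recursions for a known pencil.

The second group concerns related streaming schemes. Monnez and Skiredj [4] proved almost sure convergence of Oja-type processes that use all past observations, and Liao *et al.* [5] analyzed parallel deflation. Xu and Li [6] obtained sharp rates and limit laws for Oja's subspace estimate under an eigenvalue gap.

The third group removes the gap; see Allen-Zhu and Li [7] and, most recently, Gu *et al.* [8]. Their bounds are nonasymptotic and their algorithms need little memory. They assume independent inputs and a random start, and they measure error against the population matrix, where the resolution is limited to order $n^{-1/2}$. The sample noise eigenvalues are spaced at this very scale, so such bounds do not identify which noise eigenvector is being followed.

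We give a tracking bound for every unit of [1], relative to $R(n)$ itself. It holds almost surely from every fixed nonzero start, for overlapping data vectors, without gaps and without ergodicity. It requires richness, admissible parameters, slow variation and a noise condition. For sinusoids in white Gaussian noise it gives the rate $(\log n/n)^{2/3}$, which resolves the individual sample noise eigenvectors. For a repeated noise eigenvalue we also prove a lower bound with the same exponent, and we show that the limit of inflated matrices used in [1, (4.20)] does not exist. To our knowledge, these results are new.

Several ideas are borrowed. That a random component along the dominant direction gives gap-free bounds for the power method is due to Kuczyński and Woźniakowski [9]. Escape from unstable points through noise is a theme of Pemantle [10]. Controllability is used to produce densities by Meyn and Caines [11]. Here we show that the data supply a fresh random component in every time window, even when the covariance matrix and all the preceding units are held fixed.

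Section II describes the algorithm. Section III contains the convergence analysis, and Section IV treats sinusoids in noise. Section V concludes the paper.

## II. FORMULATION

Fix $N\ge2$, $1\le D\le N$ and $\mu,\alpha>0$. Let $\mathbf x(n)=[x(n),\dots,x(n-N+1)]^T$. The algorithm of [1] starts from a positive definite $R(1)$ and nonzero vectors $a_1(1),\dots,a_D(1)$, and computes

$$nR(n)=(n-1)R(n-1)+\mathbf x(n)\mathbf x^T(n),\tag{2.1}$$

$$R_k(n)=R(n)+\alpha\sum_{i<k}a_i(n)a_i^T(n),\tag{2.2}$$

$$a_k(n)=l_k(n-1)R_k^{-1}(n)a_k(n-1),\qquad l_k(n-1)=\frac{1+\|a_k(n-1)\|^2}{\frac1{2\mu}+2a_k^T(n-1)R_k^{-1}(n)a_k(n-1)}.\tag{2.3}$$

Put $u_k=a_k/\|a_k\|$. Then $u_k(m')$ is the normalization of $G_k(m',m)u_k(m)$, where

$$G_k(m',m)=R_k^{-1}(m')\cdots R_k^{-1}(m+1).$$

This matrix does not involve unit $k$. With $\gamma_j=\|R_k^{-1}(j+1)u_k(j)\|$ and $\kappa_j=u_k^T(j)R_k^{-1}(j+1)u_k(j)$, the length $s_j=\|a_k(j)\|$ obeys

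$$s_{j+1}=s_j\frac{(1+s_j^2)\gamma_j}{\frac1{2\mu}+2s_j^2\kappa_j}.\tag{2.4}$$

Because the data vectors overlap, $S=\sum_{i=m+1}^{m'}\mathbf x(i)\mathbf x^T(i)$ satisfies, for $1\le p,q<N$,

$$S_{p+1,q+1}=S_{pq}+x(m+1-p)x(m+1-q)-x(m'+1-p)x(m'+1-q).\tag{2.5}$$

For a symmetric matrix $B$, let $\lambda_1(B)\le\dots\le\lambda_N(B)$ be its eigenvalues. Define $\beta^2(\lambda)=1-\lambda/2\mu$ and the inflated value $\nu(\lambda)=\lambda+\alpha\beta^2(\lambda)$. Call $B$ *$c$-admissible* if

$$cI\le B\le c^{-1}I,\qquad \lambda_D(B)\le2\mu-c,\qquad \nu(\lambda_i(B))\ge\lambda_D(B)+c\quad(i<D).$$

Call it *admissible* if this holds for some $c>0$. These are the design conditions of [1], and for positive definite $B$ they follow from either (2.12) or (2.13) there. Eigenvalues may coincide.

We measure the error of unit $k$ relative to $B$ by

$$E_k(n;B)=\|(B-\lambda_k(B)I)u_k(n)\|+\sum_{i<k}|u_i^T(n)u_k(n)|+\big|\|a_k(n)\|^2-\beta^2(\lambda_k(B))\big|.$$

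## III. CONVERGENCE ANALYSIS

The rate is expressed through

$$\epsilon_n=\min_{1\le h\le n/2}\Big\{\frac{\log n}{h}+\max_{|j-n|\le h}\|R(j)-R(n)\|\Big\}.\tag{3.1}$$

We use three assumptions.

1) *Richness:* For some $c>0$, $R(n)$ is $c$-admissible for all large $n$.
2) *Slow variation:* $\epsilon_n\to0$.
3) *Noise:* The conditional law of each $x(n)$, given all the other samples, has a density bounded by a fixed constant.

The first two hold if $R(n)$ tends to an admissible limit. The third holds for any signal plus independent i.i.d. noise with a bounded density.

We begin with two deterministic lemmas. The first controls the length.

*Lemma 1:* Suppose that $\gamma_j$ and $\kappa_j$ equal $1/\lambda(j)+o(1)$, where $\lambda(j)\in[c,2\mu-c]$. Then there are $C$ and $\tau<1$ with the following property. If $\lambda\in[c,2\mu-c]$ and $\gamma_j,\kappa_j$ are within $\epsilon$ of $1/\lambda$ for $n-h\le j<n$, then

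$$|s_n^2-\beta^2(\lambda)|\le C(\epsilon+\tau^h).$$

*Proof:* Define

$$\phi_\lambda(t)=t+\log\frac{1+e^{2t}}{\lambda/2\mu+2e^{2t}}.$$

By (2.4), an error $\epsilon$ in $\gamma_j,\kappa_j$ gives $\log s_{j+1}=\phi_\lambda(\log s_j)+O(\epsilon)$, uniformly in $s_j$. The function $\phi_\lambda(t)-t$ is bounded. Uniformly in $\lambda$, it is negative and bounded away from zero near $+\infty$, and positive and bounded away from zero near $-\infty$. Hence $\log s_j$ is bounded. With $s=e^t$,

$$\phi_\lambda'(t)=1+\frac{2s^2}{1+s^2}-\frac{4s^2}{\lambda/2\mu+2s^2}\in(-1,1).$$

So $|\phi_\lambda'|\le\tau<1$ on any bounded interval. The fixed point is $\log\beta(\lambda)$, and the claim follows. ∎

The second lemma shows that an error of order $\epsilon$ passes down the cascade with only a constant loss, however close the eigenvalues are.

*Lemma 2:* Let $B$ be $c$-admissible, $k\le D$, $\epsilon>0$ small enough, and $h\ge1/\epsilon$ an integer. Suppose that $\|R(j)-B\|\le\epsilon$ and $E_i(j;B)\le\epsilon$ for $i<k$ and $m\le j\le m+4h$. Suppose also that

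$$\|G_k(m+h,m)u_k(m)\|\ge e^{-\epsilon h}\|G_k(m+h,m)\|.\tag{3.2}$$

Then the following hold, with constants depending only on $c,N,\mu,\alpha$.

i) $\gamma_j$ and $\kappa_j$ equal $1/\lambda_k(B)+O(\epsilon)$ for $m+h\le j<m+4h$.

ii) The first two terms of $E_k(m+3h;B)$ are $O(\epsilon)$.

*Proof:* Write $\lambda_p=\lambda_p(B)$, $\lambda=\lambda_k$ and $\nu_i=\nu(\lambda_i)$. Throughout, $i<k$.

*Step 1: The inflated matrix.* The hypotheses give

$$l_i(j)a_i(j)=R_i(j+1)a_i(j+1)=\lambda_ia_i(j+1)+O(\epsilon).$$

Comparing norms gives $l_i(j)=\lambda_i+O(\epsilon)$, so $a_i(j+1)=a_i(j)+O(\epsilon)$. Put $H_j=B+\alpha\sum_ia_i(j)a_i^T(j)$. Then $R_k(j+1)$ and $H_{j+1}$ both equal $H_j+O(\epsilon)$, and

$$H_ja_i(j)=\nu_ia_i(j)+O(\epsilon).\tag{3.3}$$

Orthonormalize the $u_i(j)$ and complete them to a basis. In this basis, up to $O(\epsilon)$, we have $B=\operatorname{diag}(\lambda_i)\oplus B'$ and $H_j=\operatorname{diag}(\nu_i)\oplus B'$. By Weyl's inequality, the eigenvalue counting functions of $B$ and $\operatorname{diag}(\lambda_i)\oplus B'$ differ by $O(\epsilon)$ in $L^1(\mathbb R)$. Cancelling the common eigenvalues shows that those of $B'$ are $\lambda_k,\dots,\lambda_N$ up to $O(\epsilon)$. Thus the spectrum of $H_j$ lies within $O(\epsilon)$ of

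$$\Sigma=\{\nu_1,\dots,\nu_{k-1},\lambda_k,\dots,\lambda_N\},$$

and $\lambda_1(H_j)=\lambda+O(\epsilon)$.

*Step 2: The Rayleigh quotient.* Let $u(j)$ be any normalized solution of inverse iteration with the matrices $R_k(j)$. Put $\rho_j=u^T(j)H_ju(j)$ and $r_j=\|(H_j-\rho_jI)u(j)\|$. Drop the index $j$, and let $w=H^{-1}u/\|H^{-1}u\|$. Then $w=u+O(r)$ and

$$w^THw\le\frac1{u^TH^{-1}u}=\rho-\frac{u^T(H-\rho I)H^{-1}(H-\rho I)u}{\rho\,u^TH^{-1}u}\le\rho-c_1r^2$$

for a constant $c_1>0$. The next vector is $u'=w+O(\epsilon)$. Since $(H-\rho I)w=O(r)$, replacing $w$ by $u'$ changes the quotient by $O(\epsilon(r+\epsilon))$.

Suppose $\rho\le\lambda+c/2$. By (3.3), $(\nu_i-\rho)a_i^Tu=O(r+\epsilon)$, so $a_i^Tu'=O(r+\epsilon)$. Hence $u'^T(H_{j+1}-H_j)u'=O(\epsilon(r+\epsilon))$ as well. Altogether,

$$\rho_{j+1}\le\rho_j-\tfrac12c_1r_j^2+O(\epsilon^2)\qquad\text{if }\rho_j\le\lambda+c/2.\tag{3.4}$$

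*Step 3: A barrier.* We have $r_j\ge\operatorname{dist}(\rho_j,\Sigma)-O(\epsilon)$. So there is $K_1$ such that (3.4) gives $\rho_{j+1}\le\rho_j$ whenever $\operatorname{dist}(\rho_j,\Sigma)\ge K_1\epsilon$.

Fix $K$. Among $N+1$ consecutive intervals of length $(2K_1+1)\epsilon$ starting at $\lambda+K\epsilon$, one has no point of $\Sigma$ in its interior. Let $[\theta-\epsilon,\theta]$ be its middle part. The quotient cannot increase from this part, and it cannot jump over it, since its increases are $O(\epsilon^2)$. Therefore, once $\rho_j\le\lambda+K\epsilon$, we have $\rho_j\le\theta=\lambda+O(\epsilon)$ for the rest of the window.

*Step 4: Growth.* Define $\gamma_j,\kappa_j$ for the solution $u(j)$ as in Section II. By Jensen's inequality,

$$1/\rho_j-O(\epsilon)\le\kappa_j\le\gamma_j\le1/\lambda+O(\epsilon).\tag{3.5}$$

Conversely, $\gamma_j\ge1/\lambda-O(\epsilon)$ implies $\rho_j\le\lambda+O(\epsilon)$, because $\lambda_1(H)^{-2}I-H^{-2}\ge c_2(H-\lambda_1(H)I)$ for a constant $c_2>0$.

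Start a solution at a minimum eigenvector of $H_m$. Step 3 and (3.5) give $\|G_k(m+h,m)\|\ge(1/\lambda-O(\epsilon))^h$. By (3.2), the actual solution $u=u_k$ then has $\gamma_j\ge1/\lambda-O(\epsilon)$ for some $j\in[m,m+h)$. Applying Step 3 and (3.5) to it proves i).

*Step 5: The residual.* By i),

$$H_{j+1}u(j+1)=\lambda u(j)+O(\epsilon),\qquad m+h\le j<m+4h.$$

Taking the inner product with $a_i(j+1)$ gives

$$\nu_i\,a_i^T(j+1)u(j+1)=\lambda\,a_i^T(j)u(j)+O(\epsilon).$$

As $\nu_i\ge\lambda+c$ and $h\ge1/\epsilon$, we get $a_i^T(j)u(j)=O(\epsilon)$ for $j\ge m+2h$. From then on, $Bu(j+1)=\lambda u(j)+O(\epsilon)$.

The coordinate $b_j$ of $u(j)$ along the $p$th eigenvector of $B$ thus satisfies $\lambda_pb_{j+1}=\lambda b_j+O(\epsilon)$ and $|b_j|\le1$. Iterate forward from $m+2h$ if $\lambda_p>\lambda$, and backward from $m+4h$ if $\lambda_p<\lambda$. With $\tau=\min(\lambda/\lambda_p,\lambda_p/\lambda)$,

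$$(1-\tau)|b_{m+3h}|\le(1-\tau)\tau^h+O(\epsilon)\le1/h+O(\epsilon).$$

Since $|\lambda_p-\lambda|=O(1-\tau)$, this proves ii). ∎

It remains to establish (3.2). This is done in the Appendix, where the following theorem is proved.

***Theorem 1:***

*a) Let the noise assumption hold, and fix any nonzero initial vectors. With probability one, on the event that the richness and slow variation assumptions hold,*

$$E_k(n;R(n))=O(\epsilon_n),\qquad k=1,\dots,D.\tag{3.6}$$

*The implied constant may depend on the realization.*

*b) Consider any data record for which $R(n)$ tends to an admissible $R$. For Lebesgue-almost every choice of initial vectors, $E_k(n;R)\to0$ for $k=1,\dots,D$.*

When $R(n)\to R$, the case $k=1$ of either part gives the conclusion $f(n)\to0$ of [1, Theorem 1], with no closeness condition on the start. Part b) uses only the assumptions of [1]; for one unit it is in the spirit of Poincaré–Perron theory [12]. It allows exceptional starts because, as noted in [1], a unit can remain on a wrong eigenvector when $R(n)$ is constant.

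Part a) also covers nonergodic data. If richness holds and $x^2(n)=O(\log n)$, then $R(n+1)-R(n)=O(\log n/n)$. Taking $h\approx\sqrt n$ gives $\epsilon_n=O(\log n/\sqrt n)$, whether or not $R(n)$ converges.

## IV. SINUSOIDS IN WHITE NOISE

Let

$$x(n)=\sum_{p=1}^PA_p\sin(\omega_pn+\varphi_p)+v(n),\qquad 2\le2P<N,\tag{4.1}$$

with $A_p\neq0$, distinct $\omega_p\in(0,\pi)$, fixed phases, and i.i.d. $v(n)\sim\mathcal N(0,\sigma^2)$, $\sigma>0$. Then $R(n)\to R$ almost surely. The limit is Toeplitz, and its smallest eigenvalue $\sigma^2$ has multiplicity $M=N-2P$.

Identify $u\in\mathbb R^N$ with the polynomial $U(z)=\sum_iu_iz^{i-1}$. The noise subspace $\mathcal S$ consists of the multiples of $\Gamma(z)=\prod_p(z^2-2z\cos\omega_p+1)$. Let the columns of $Q$ be an orthonormal basis of $\mathcal S$.

Multiplication by $Q^T$ removes the sinusoids. The central limit theorem for finitely dependent sequences therefore gives

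$$\sqrt n\,Q^T(R(n)-R)Q\Rightarrow W=Q^TTQ,\tag{4.2}$$

where $T$ is symmetric Toeplitz with independent, centered, nondegenerate Gaussian diagonals.

Let $J$ be the matrix that reverses coordinates. It commutes with symmetric Toeplitz matrices and preserves $\mathcal S$. Hence a simple eigenvector of $W$, viewed in $\mathcal S$, is symmetric or skew-symmetric (cf. [13]).

*Lemma 3:*

i) For nonzero $u,w\in\mathbb R^N$, some symmetric Toeplitz $T_0$ has $u^TT_0u\ne w^TT_0w$ or $u^TT_0w\neq0$.

ii) The eigenvalues of $W$ are almost surely simple.

iii) If $M\ge2$, the minimum eigenvector of $W$ has each parity with positive probability.

*Proof:* i) Let $e(\omega)=[1,e^{\mathrm i\omega},\dots,e^{\mathrm i(N-1)\omega}]^T$, and let $U,V$ be the polynomials of $u,w$. If the claim fails, the matrices $\operatorname{Re}\,e(\omega)e(\omega)^*$ give $|U|=|V|$ and $\operatorname{Re}U\overline V=0$ on the unit circle. Then $U^2+V^2\equiv0$, which is impossible for nonzero real polynomials.

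ii) Choose $T_0$ so that $Q^TT_0Q$ has as many distinct eigenvalues as possible. By i), a small Toeplitz perturbation would split any multiple eigenvalue, so there is none. The discriminant of $W$ is therefore a nonzero polynomial in the entries of $T$.

iii) Take a real polynomial $F$ of degree $M-1$ whose zeros $e^{\mathrm i\omega}$ are simple, lie on the unit circle, and are not zeros of $\Gamma$. Let $T_0$ be the sum of $e(\omega)e(\omega)^*$ over these zeros. It is real, Toeplitz and positive semidefinite, and its kernel in $\mathcal S$ is spanned by $\Gamma F$. This vector is symmetric if $F(1)\ne0$ and skew-symmetric if $F(1)=0$. Both choices are available since $M\ge2$, and the parity persists for $T$ near $T_0$. ∎

Let $q_k(n)$ be a unit eigenvector of $R(n)$ for $\lambda_k(n)=\lambda_k(R(n))$.

***Theorem 2:*** *Assume (4.1), let $R$ be admissible, and fix any nonzero initial vectors.*

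*i) Almost surely, $E_k(n;R(n))=O((\log n/n)^{2/3})$ for all $k\le D$.*

*ii) Almost surely, for $k\le\min(D,M)$, the distance from $u_k(n)$ to the span of $q_1(n),\dots,q_M(n)$ is $O(\log n/n)$.*

*iii) For $k\le\min(D,M)$, we have $\min_\pm\|u_k(n)\pm q_k(n)\|=O(n^{-1/6}\log^{2/3}n)$ in probability.*

*iv) If $M\ge2$, then almost surely $u_1(n)u_1^T(n)$ has no limit. Consequently $R_2(n)$ has none.*

*v) If $M\ge2$, then almost surely*

$$\limsup_{n\to\infty}\,n^{2/3}\|(R(n)-\lambda_1(n)I)u_1(n)\|>0.$$

*Proof:* i) The terms $\mathbf x(i)\mathbf x^T(i)-R$ have a deterministic part with bounded partial sums. Their random part is centered, finitely dependent and subexponential. By Bernstein's inequality and the Borel–Cantelli lemma, almost surely $R(n)-R=O(\sqrt{\log n/n})$ and

$$\sum_{i=n+1}^{n+h}(\mathbf x(i)\mathbf x^T(i)-R)=O(\sqrt{h\log n}+\log n)\tag{4.3}$$

uniformly in $h\le n$. By (2.1),

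$$(n+h)(R(n+h)-R(n))=\sum_{i=n+1}^{n+h}(\mathbf x(i)\mathbf x^T(i)-R)-h(R(n)-R).\tag{4.4}$$

Taking $h\approx n^{2/3}\log^{1/3}n$ in (3.1) gives $\epsilon_n=O((\log n/n)^{2/3})$. Now apply Theorem 1a).

ii) Let $\Pi(n)$ project onto the span of $q_{M+1}(n),\dots,q_N(n)$. The gap above $\sigma^2$ and (4.4) give $\Pi(n)-\Pi(n-1)=O(\log n/n)$. Apply $\Pi(n)$ to

$$R(n)a_k(n)=l_k(n-1)a_k(n-1)-\alpha\sum_{i<k}(a_i^T(n)a_k(n))a_i(n).$$

By i), $l_k\to\sigma^2$ and $a_i^Ta_k\to0$. So $y(n)=\sum_{k\le\min(D,M)}\|\Pi(n)a_k(n)\|$ satisfies

$$y(n)\le\big(\sigma^2/\lambda_{M+1}(R)+o(1)\big)y(n-1)+O(\log n/n).$$

The factor is eventually bounded below one, which proves ii).

iii) We use the usual perturbation argument at a multiple eigenvalue [14]. In a basis $Q+O_P(n^{-1/2})$ of its lowest $M$-dimensional invariant subspace, $R(n)$ is represented by

$$\sigma^2I+Q^T(R(n)-R)Q+O_P(1/n).$$

By (4.2) and Lemma 3ii), the numbers $\sqrt n(\lambda_k(n)-\sigma^2)$ and the projectors $q_k(n)q_k^T(n)$ converge jointly in law to the eigenvalues and eigenprojectors of $W$. The reciprocal gaps are thus $O_P(\sqrt n)$. Dividing the residual in i) by the gap gives iii).

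iv) Put $\chi(n)=u_1^T(n)Ju_1(n)$. At the times $n,n^2,\dots,n^{2^{d-1}}$, the left sides of (4.2) converge jointly to $d$ independent copies of $W$. By iii) and Lemma 3iii), the values of $\chi$ at these times converge in law to i.i.d. nondegenerate signs. So there is $\pi_0<1$ such that the event "$\chi>-1/2$ eventually" has probability at most $\pi_0^d$ for every $d$. The same holds for "$\chi<1/2$ eventually". Hence, almost surely,

$$\liminf\chi(n)\le-1/2,\qquad\limsup\chi(n)\ge1/2.\tag{4.5}$$

v) Write $u=u_1$ and $r(n)=\|(R(n)-\lambda_1(n)I)u(n)\|$. Below, $C$ denotes deterministic constants and $n$ is large. We have

$$\|u(n+1)-u(n)\|\le Cr(n)+O(\log n/n).\tag{4.6}$$

With (4.5), this shows that $|\chi(n)|\le1/2$ infinitely often. At such a time, $u(n)=b_+u_++b_-u_-$ with unit vectors $u_\pm=\pm Ju_\pm$ and $b_\pm^2\ge1/4$. Put $n'=n+\lfloor n^{2/3}\rfloor$ and $Y=n^{2/3}(R(n')-R(n))$.

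Suppose that $r(j)\le\delta j^{-2/3}$ for all large $j$. By (2.5), $R(n)$ commutes with $J$ up to $O(\log n/n)$. Hence $u_\pm^TR(n)u_\pm\le\lambda_1(n)+C\delta n^{-2/3}$, and so

$$\lambda_1(n')\le\lambda_1(n)+n^{-2/3}(u_\pm^TYu_\pm+C\delta).$$

By (4.6), $\|u(n')-u(n)\|\le C\delta$. Therefore

$$\lambda_1(n')\ge u^T(n')R(n')u(n')-\delta n^{-2/3}\ge\lambda_1(n)+n^{-2/3}\big(u^T(n)Yu(n)-C\delta(1+\|Y\|)\big).$$

Also $u^T(n)Yu(n)=b_+^2u_+^TYu_++b_-^2u_-^TYu_-+o(1)$. Comparing the two bounds for both signs gives

$$|u_+^TYu_+-u_-^TYu_-|\le C\delta(1+\|Y\|).\tag{4.7}$$

By (4.3) and (4.4), $\|Y\|=O(\sqrt{\log n})$ and $Y=Y_n+o(1)$, where

$$Y_n=n^{-1/3}\sum_{i=n+N}^{n'}(\mathbf x(i)\mathbf x^T(i)-R).$$

By ii), $u_\pm$ are within $O(\sqrt{\log n/n})$ of $\mathcal S$. After enlarging $C$, we may thus replace $Y$ by $Y_n$ in (4.7), and $u_\pm$ by their normalized projections on $\mathcal S$.

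The matrices $Y_n$ are tight, $Y_n$ is independent of the samples up to time $n$, and $Q^TY_nQ\Rightarrow W$. For unit vectors of opposite parity, $u_+^TTu_-=0$. By Lemma 3i), the Gaussian variable $u_+^TTu_+-u_-^TTu_-$ then has positive variance, which is bounded below by compactness.

So, for a small fixed $\delta$, the modified (4.7) fails with conditional probability at least $1/2$, given the samples up to time $n$. Take successive stopping times with $|\chi(n)|\le1/2$ and disjoint intervals $(n,n']$. By the conditional Borel–Cantelli lemma, it fails infinitely often. Our supposition therefore has probability zero. ∎

Parts iv) and v) apply to the stationary example of [1], where $N=6$ and $P=2$, when the noise is Gaussian. The basis keeps changing there, while its span stays within $O(\log n/n)$ of the batch estimate.

## V. CONCLUSIONS

Under richness, admissible parameters, slow variation and a noise condition, every unit of the algorithm of [1] tracks the corresponding eigenvalue of $R(n)$ from any fixed nonzero start. The residual is $O(\epsilon_n)$, regardless of gaps. For sinusoids in white Gaussian noise with a repeated noise eigenvalue, the exact almost sure exponent is $2/3$.

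The power of the logarithm is not determined, and our constants are not explicit in $N$. The sliding-window version of the algorithm is not covered.

## APPENDIX

We prove Theorem 1 after two preliminary lemmas.

Consider an auxiliary recursion driven by scalars $t_j$, with $t_j=0$ for $j\le0$ and for $j>L-N+1$. Put $\mathbf t_j=[t_j,\dots,t_{j-N+1}]^T$. At step $j=1,\dots,L$, add $\mathbf t_j\mathbf t_j^T$ to a matrix $B$. Then update $a_1,\dots,a_k$ by (2.2)–(2.3), with $B$ in place of $R(n)$. A *state* is a tuple $(B,a_1,\dots,a_k)$ with $B$ symmetric, positive definite and Toeplitz, and all $a_i\ne0$.

*Lemma A.1:* Let $k\le N$. For every initial state there is an $L$ with the following property. The map from $(t_1,\dots,t_{L-N+1})$ to the first row of the final $B$ and the final $a_1,\dots,a_k$ has a Jacobian of rank $N+Nk$ at some point.

*Proof: Step 1: Controls.* Divide time into periods, each made of $N$ slots of length $2N$. In slot $h=0,\dots,N-1$, use the input $\sqrt{\theta_h}\,s_h$. Here $s_h$ has ones in positions $1$ and $h+1$ (a single one if $h=0$) and zeros elsewhere. Let $\mathbf s_h(j)$ be its windows of length $N$.

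The slot adds $\theta_h\mathbf s_h(j)\mathbf s_h^T(j)$ at its $j$th step, and $\theta_hT_h$ in total. With $Z$ the shift matrix, $T_0=I$ and $T_h=2I+Z^h+(Z^T)^h$. These matrices form a basis of the symmetric Toeplitz matrices.

Allow negative controls $\theta_h$ too, as long as $B$ stays positive definite. The final state is a rational function of the controls. If its derivative is onto at one allowed point, it is also onto at some point with positive entries, and the lemma follows. Call an initial state *good* if such a point exists.

Good states form an open set, and any state from which a good state can be reached is good. It suffices to find a good state in the closure of each reachable set.

*Step 2: An equilibrium.* Let $B_*=\eta(I+\zeta(Z+Z^T))$ with $0<\zeta<1/2$. Its eigenvalues $\lambda_1<\dots<\lambda_N$ are simple. Its unit eigenvectors $q_p$ are sine vectors, whose polynomials $Q_p$ have degree $N-1$ and divide $z^{N+1}\pm1$.

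Write $\beta_p=\beta(\lambda_p)$ and $\nu_p=\nu(\lambda_p)$. Take $\eta$ so small that $\lambda_N<2\mu$ and all $\nu_p>\lambda_N$. Define

$$d_{ip}=\begin{cases}\nu_p,&p<i,\\4\mu-\lambda_i,&p=i,\\\lambda_p,&p>i,\end{cases}\qquad z_{ip}=\lambda_i/d_{ip}\in(0,1).$$

For $i\ne i'$, the quantities $1/z_{ip}$ and $1/z_{i'p'}$ are different rational functions of $(\eta,\zeta)$. To see this, compare their terms in $1/\eta$; if both are absent, use that the $\lambda_p/\eta$ are pairwise nonproportional affine functions of $\zeta$. Choose $(\eta,\zeta)$ so that their values differ.

The state $\sigma_k=(B_*,\beta_1q_1,\dots,\beta_kq_k)$ is an equilibrium for zero input. The signs of the $q_i$ play no role.

We need the following fact. If $z>0$, $z\ne1$, and

$$\sum_jz^{-j}(v^T\mathbf s_h(j))(q_i^T\mathbf s_h(j))=0\quad\text{for }h=0,\dots,N-1,\tag{A.1}$$

then $v=0$. Indeed, the sum is a quadratic form in the input sequence. It couples only samples less than $N$ apart, and a shift multiplies it by a constant. So (A.1) makes it vanish identically.

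Put $\tilde V(w)=V(w/\sqrt z)$ and $\tilde Q(w)=Q_i(w/\sqrt z)$, where $V$ is the polynomial of $v$. Parseval's identity gives

$$\tilde V(w)\tilde Q(1/w)+\tilde V(1/w)\tilde Q(w)=0.$$

The $N-1$ zeros of $\tilde Q$ lie on $|w|=\sqrt z$, where $\tilde Q(1/w)\neq0$. Hence $\tilde V$ is a constant multiple of $\tilde Q$, and the identity forces that constant to be zero.

*Step 3: The equilibrium is good.* Linearize at $\sigma_k$. Put $X=\delta B$, $X_{pi}=q_p^TXq_i$ and $e_{ip}=q_p^T\delta a_i/\beta_i$. Let a prime denote the next step, and let $\xi=\theta_h\mathbf s_h(j)\mathbf s_h^T(j)$. Differentiating $R_i'a_i'=l_ia_i$ for $p\neq i$, and (2.4) for $p=i$, gives

$$X'=X+\xi,\qquad d_{ip}e_{ip}'=\lambda_ie_{ip}-X_{pi}'-\mathbf 1_{p<i}\,\alpha\beta_p^2e_{pi}'.$$

This system is triangular. Adding to $e_{ip}$ suitable multiples of $X_{pi}$ and, when $p<i$, of $e_{pi}$, yields coordinates $m_{ip}$ with

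$$m_{ip}'=z\,m_{ip}+g_{ip}\,q_p^T\xi q_i,\qquad g_{ip}=\frac{z}{d_{ip}(1-z)}\Big(1-\mathbf 1_{p<i}\frac{\alpha\beta_p^2}{\lambda_i-\lambda_p/z}\Big),\tag{A.2}$$

where $z=z_{ip}$. Here $g_{ip}\ne0$, because for $p<i$ we have $\lambda_i-\lambda_p/z<\nu_p-\lambda_p=\alpha\beta_p^2$.

Run more than $Nk+1$ periods. Suppose a linear relation $\psi(X)+\sum c_{ip}m_{ip}=0$ holds at the end for all controls. Moving a control one period earlier multiplies its effect on $m_{ip}$ by $z_{ip}^{2N^2}$, and leaves its effect on $X$ unchanged. By the Vandermonde determinant, the relation splits according to the distinct multipliers.

The multiplier $1$ gives $\psi(T_h)=0$ for all $h$. Any other multiplier $z$ belongs to a single unit $i$, and gives (A.1) with

$$v=\sum_{p:\,z_{ip}=z}c_{ip}g_{ip}q_p.$$

So all $c_{ip}=0$. The derivative is onto, and $\sigma_k$ is good.

*Step 4: The equilibrium can be approached.* We show by induction on $k$ that the closure of every reachable set contains $\sigma_k$, up to signs. For $k=0$, move $B$ to $B_*$ along a segment in small steps.

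For the inductive step, retain at first only the direction $u$ of $a_k$. The closure of the reachable set is invariant under allowed controls. By induction and compactness of the sphere, it contains some $(\sigma_{k-1},u)$. With zero input, $u$ undergoes inverse iteration with the fixed matrix

$$H=B_*+\alpha\sum_{i<k}\beta_i^2q_iq_i^T.$$

We may therefore assume $Hu=\varrho u$.

Suppose $q_k^Tu=0$, and write $u=\sum_{p\ne k}b_pq_p$. Then $z=\varrho/\lambda_k>1$. The linearization of $f=q_k^Tu$ is

$$\lambda_kf'=\varrho f-\sum_pb_p\big(X_{kp}'+\mathbf 1_{p<k}\,\alpha\beta_p^2e_{pk}'\big).$$

The elimination leading to (A.2) gives a coordinate with $m'=zm+v^T\xi q_k$, where

$$v=\frac{z}{\lambda_k(1-z)}\Big((1-z)\sum_{p<k}b_pq_p+\sum_{p>k}b_pq_p\Big)\ne0.$$

Here we used that $\varrho=\nu_p$ whenever $p<k$ and $b_p\ne0$.

The new multiplier $z$ differs from all the others. So the argument of Step 3 shows that the map from the controls to $(B,a_1,\dots,a_{k-1},f)$ has a surjective derivative at zero. Some controls therefore return exactly to $\sigma_{k-1}$ with $f\ne0$.

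Thus we may assume $q_k^Tu\ne0$. Zero input then shows that $(\sigma_{k-1},\pm q_k)$ lies in the closure. Take a reachable state close to it, and correct $B$ to $B_*$ in one period with small controls. Since all $z_{ip}<1$, zero input now makes $a_1,\dots,a_{k-1},u$ converge to their equilibrium values. Lemma 1 gives $\|a_k\|\to\beta_k$, which completes the induction. ∎

*Lemma A.2:* Let the noise assumption hold, and fix the initial vectors. Consider the event that richness and slow variation hold and that $E_i(n;R(n))\to0$ for $i<k$. Almost surely on this event, there is a $C$ such that, for all large $m$ and $m\le m'\le2m$,

$$\|G_k(m',m)u_k(m)\|\ge m^{-C}\|G_k(m',m)\|.\tag{A.3}$$

*Proof:* Fix a state $\sigma$, and take $L$ from Lemma A.1. Put $t_j=x(m+j)/\sqrt m$, so that

$$R(m+j)=\frac{R(m)+\sum_{i=1}^j\mathbf t_i\mathbf t_i^T}{1+j/m}.$$

The direction of unit $k$ does not depend on its length, so we may restart that unit at time $m$ from $u_k(m)$.

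Call $t=(t_1,\dots,t_{L-N+1})$ the *free* inputs. Collect in a parameter $\pi$ the following quantities:

- the tuple $(R(m),a_1(m),\dots,a_{k-1}(m),u_k(m))$;
- the number $1/m$;
- the $N-1$ inputs before, and the $N-1$ inputs after, the free ones.

Let $F_\pi(t)$ consist of the first row $\mathbf r$ of $(1+L/m)R(m+L)$ and the $k$ vectors at time $m+L$. It is rational in $(\pi,t)$, with nonvanishing denominators. At $\pi_0=(\sigma,0,0)$ it is the map of Lemma A.1. So some maximal minor $\Delta_\pi(t)$ of its Jacobian is not identically zero at $\pi_0$.

We use the sublevel set inequality of [15]. For a nonzero polynomial $\Phi$ of degree at most $d$ on a fixed cube,

$$\operatorname{Leb}\{|\Phi|\le\delta\}\le C(\delta/\|\Phi\|_{L^1})^{1/d},$$

with $C$ depending only on the cube and on $d$. Apply it to the numerator of $\Delta_\pi$. There is a compact neighborhood $\mathcal U$ of $\pi_0$ such that, for $\pi\in\mathcal U$ and $0<\delta<1$,

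$$\operatorname{Leb}\{t:\|t\|_\infty\le1,\ |\Delta_\pi(t)|\le\delta\}\le C\delta^{1/d}.\tag{A.4}$$

Condition on all the samples except the free ones. This fixes $\pi$. By the noise assumption, applied one coordinate at a time, $t$ has a conditional density at most $Cm^{L/2}$.

By (2.5), $\pi$ and $\mathbf r$ determine $R(m+L)$. Later data vectors contain no free sample. Hence, for $m'\ge m+L$, the matrix $G_k(m',m+L)$ depends on $t$ only through $\mathbf r$ and $a_1(m+L),\dots,a_{k-1}(m+L)$. The same is true of a measurably chosen top right singular vector $v$ of this matrix.

The image of the cube under $F_\pi$ is bounded, uniformly on $\mathcal U$. Integrating over $a_k$ first shows that its subset

$$\mathcal B=\{|v^Ta_k|\le\delta^2\|a_k\|\}$$

has measure at most $C\delta^2$.

Fix the coordinates of $t$ that do not occur in the minor. By Bézout's theorem, each point has a bounded number of preimages with $\Delta_\pi\ne0$. The change of variables formula gives

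$$\operatorname{Leb}\{t:\|t\|_\infty\le1,\ F_\pi(t)\in\mathcal B,\ |\Delta_\pi(t)|>\delta\}\le C\delta.$$

Combining this with (A.4),

$$\Pr\{\pi\in\mathcal U,\ \|t\|_\infty\le1,\ |v^Tu_k(m+L)|\le\delta^2\}\le Cm^{L/2}\delta^{1/d}.$$

Take $\delta=m^{-d(L/2+3)}$, and sum over $m'\le2m$ and over $m$. Almost surely, only finitely many of these events occur.

When $\pi\in\mathcal U$ and $\|t\|_\infty\le1$, the matrices $G_k(m+j,m)$, $j\le L$, have bounded condition numbers. Thus, almost surely, (A.3) holds for all large $m$ that meet these two conditions.

Countably many such neighborhoods cover all the states, so this conclusion holds for all of them at once. On the event in the lemma, $R(n+1)-R(n)\to0$, and (2.1) gives $x^2(n)/n\to0$. By (2.5), all limit points of $R(m)$ are Toeplitz. The limit points of $(R(m),a_1(m),\dots,a_{k-1}(m),u_k(m))$ therefore form a compact set of states.

Finitely many of the neighborhoods cover this set. The scaled inputs and $1/m$ tend to zero, so one of these neighborhoods applies at every large $m$. ∎

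*Proof of Theorem 1:* Both parts are proved by induction on $k$.

a) Assume (3.6) for the units $i<k$. Let $h_n$ attain the minimum in (3.1), so that $h_n\ge\log n/\epsilon_n$. If $|j-n|\le h_n/2$, then using $\lfloor h_n/2\rfloor$ in the definition of $\epsilon_j$ gives $\epsilon_j=O(\epsilon_n)$. By Weyl's inequality, $E_i(j;R(n))=O(\epsilon_n)$ on this interval.

Put $B=R(n)$, $h=\lfloor h_n/6\rfloor$, $m=n-3h$ and $\epsilon=C_1\epsilon_n$. For large $n$ we have $\epsilon h\ge(C_1/7)\log n$. If $C_1$ is large enough, Lemma A.2 gives (3.2), and the other hypotheses of Lemma 2 hold too.

Lemma 2ii) bounds the first two terms of $E_k(n;R(n))$ by $O(\epsilon_n)$. Lemma 2i), applied at every large $n$, gives the hypothesis of Lemma 1. Applied on $[n-h,n)$, these two lemmas bound the third term by $O(\epsilon_n+\tau^h)=O(\epsilon_n)$.

b) Fix initial vectors for which the units $i<k$ satisfy the conclusion. This fixes $G_k$. Let $v_{m,h}$ be a top right singular vector of $G_k(m+h,m)$.

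In any ball, the vectors $a_k(1)$ with $|v_{m,h}^TG_k(m,1)a_k(1)|\le h^{-2}$ have measure at most $C_mh^{-2}$. By the Borel–Cantelli lemma, almost every $a_k(1)$ satisfies (3.2) for every $m$, every $\epsilon>0$ and all large $h$.

Given a small $\epsilon$, choose $m_0$ such that $\|R(j)-R\|\le\epsilon$ and $E_i(j;R)\le\epsilon$ for $j\ge m_0$ and $i<k$. Every large $n$ equals $m+3h$ with $m\in\{m_0,m_0+1,m_0+2\}$.

Lemma 2 with $B=R$ shows that, as $n\to\infty$, the first two terms of $E_k(n;R)$ and the errors $\gamma_n-1/\lambda_k(R)$ and $\kappa_n-1/\lambda_k(R)$ are eventually $O(\epsilon)$. As $\epsilon$ is arbitrary, they tend to zero. Lemma 1 handles the third term, and Fubini's theorem completes the induction. ∎
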